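# A SHORT PROOF OF THE CONVERGENCE RATES FOR A METHOD OF CENTERS ON CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of Mifflin's linear convergence rates for the logarithmic method of centers with approximate centers. The problem functions are assumed concave and continuously differentiable, with a strictly feasible starting point whose feasible level set is compact. This suffices for the objective value rate. The rates for the feasible points and constraint values also require a strongly concave Lagrangian, strict complementarity and Lipschitz gradients. They follow from one estimate of an inner product. Linear independence of the active constraint gradients is needed only for the multiplier rate.

## 1. INTRODUCTION

Let $f,g_1,\dots,g_m$, $m\ge1$, be real-valued functions on $E^n$, and consider maximizing $f(x)$ subject to $g_i(x)\ge0$ for $i=1,\dots,m$. Huard's method of centers [5] moves from a strictly feasible point $x^{k-1}$ to a central point $x^k$ of the set of better feasible points. In the version studied by Mifflin [8], $x^k$ is any point of that set at which

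$$d^k(x)=\ln\bigl(f(x)-f(x^{k-1})\bigr)+\beta\sum_{i=1}^m\ln g_i(x)\tag{1.1}$$

has a gradient of norm at most $\varepsilon$.

The limiting ratio of successive objective errors was stated by Faure and Huard [1], and was proved by Lootsma [7] for exact centers and nondegenerate concave problems. The main result of [8] allows approximate centers. Under the assumptions listed in the abstract, it gives linear rates for the objective values (Theorems 3.8 and 3.10 there) and for the feasible points, constraint values and multipliers (Theorems 4.10 and 4.11 there). This result is proved below. Mifflin's bounds on the number of steepest ascent steps in the subproblems, published separately in [9], are not considered.

The proof in [8] first establishes convergence by way of the Fritz John conditions. Its main difficulty is to give the feasible points the full objective value rate rather than its square root. This takes nine further lemmas, in which the primal and multiplier errors are bounded in terms of each other, a Gram matrix is inverted uniformly near the solution, and a quadratic inequality is solved.

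Estimates of the same order are known for barrier and interior-point methods, even with dependent active gradients; see Ralph and Wright [10], Wright and Orban [12], and Grossmann, Klatte and Kummer [3]. Wright [11, Theorem 3.3] obtains such an estimate locally, for twice differentiable and possibly nonconvex data, from a general error bound for the Kuhn-Tucker system. Error bounds of this type are proved by Hager and Gowda [4] and, for Lipschitz gradients, by Izmailov, Kurennoy and Solodov [6]. No error bound theorem is used here. The tools are the tangent inequality for concave functions, the Cauchy-Schwarz inequality and compactness.

Section 2 defines the algorithm. Section 3 treats the objective values. Its inequalities and its subsequence argument are Mifflin's, proved again in full. They are reordered so that convergence follows from the rate, which makes the Fritz John argument unnecessary.

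Section 4 contains the new argument, which replaces the nine lemmas. Let $r_k=\beta\bigl(f(x^k)-f(x^{k-1})\bigr)$, and let $N$ be the span of the active constraint gradients at the solution. The error in $x^k$ lies within $O(r_k)$ of $N^\perp$, while the corresponding change in the Lagrangian gradient lies within $O(r_k)$ of $N$. But these two vectors have comparable lengths and form a uniformly acute angle, so both are $O(r_k)$. Splitting along $N$ and $N^\perp$ is a standard device (see, for example, [11]). Used in this way, it bounds the primal error without any estimate of the error in the active multipliers.

## 2. THE ALGORITHM AND ITS MULTIPLIERS

Two assumptions are made throughout.

**(2.1)** The starting point $x^0$ satisfies $g_i(x^0)>0$ for all $i$, and the set $S^1=\{x\mid f(x)\ge f(x^0),\ g_i(x)\ge0,\ i=1,\dots,m\}$ is compact.

**(2.2)** The functions $f,g_1,\dots,g_m$ are continuously differentiable on $S^1$ and concave on a convex set containing $S^1$.

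These are the standing assumptions of [8, Section 3], where the closedness of $S^1$ is inferred from continuity. They imply that $S^1$ is convex and contains the nonempty set $X^*$ of optimal solutions. Let $f^*$ be the optimal value and $\gamma$ the diameter of $S^1$, and write $f^k=f(x^k)$.

**Algorithm:**

Fix $\beta>0$ and $\varepsilon\ge0$. For $k=1,2,\dots$, stop if $\nabla f(x^{k-1})=0$. Otherwise choose $x^k$ with $f^k>f^{k-1}$, $g_i(x^k)>0$ for all $i$, and $\|\nabla d^k(x^k)\|\le\varepsilon$.

A point at which the algorithm stops is optimal. As in [8], it is therefore assumed that an infinite sequence is generated. Define

$$r_k=\beta(f^k-f^{k-1}),\qquad u_i^k=\frac{r_k}{g_i(x^k)},\qquad \eta=\frac\varepsilon\beta,\qquad M=m+\eta\gamma .$$

Let $L(x,u)=f(x)+\sum_iu_ig_i(x)$, and let $\nabla L$ denote its gradient in $x$. Since $\nabla L(x^k,u^k)=(f^k-f^{k-1})\nabla d^k(x^k)$,

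$$u_i^kg_i(x^k)=r_k>0\qquad\text{and}\qquad\|\nabla L(x^k,u^k)\|\le\eta r_k.\tag{2.3}$$

This is the familiar link between centers and barrier methods [2].

Let $U^*$ be the set of Kuhn-Tucker multiplier vectors. These are the vectors $u\ge0$ such that, for some $x\in X^*$, $\nabla L(x,u)=0$ and $u_ig_i(x)=0$ for all $i$. Such an $x$ maximizes the concave function $L(\cdot,u)$ on $S^1$, so

$$L(y,u)\le f^*\qquad\text{for all }y\in S^1,\ u\in U^*.\tag{2.4}$$

## 3. RATES UNDER CONCAVITY

Put $t_k=(f^*-f^k)/r_k\ge0$.

**Lemma 3.1:**

For all $k\ge1$, $x\in X^*$ and $u\in U^*$,

$$t_k\le m-\sum_i\frac{g_i(x)}{g_i(x^k)}+\eta\|x-x^k\|,\tag{3.1}$$

$$\sum_i\frac{u_i}{u_i^k}\le t_k,\tag{3.2}$$

$$\sum_iu_i^kg_i(x^0)\le(1+\beta M)(f^*-f^0).\tag{3.3}$$

**Proof:**

By (2.3) and the tangent inequality for $L(\cdot,u^k)$ at $x^k$,

$$f(y)+\sum_iu_i^kg_i(y)\le f^k+r_k\bigl(m+\eta\|y-x^k\|\bigr)\qquad\text{for all }y\in S^1 .$$

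Taking $y=x$ and dividing by $r_k$ gives (3.1). Taking $y=x^0$ gives (3.3), because $r_k\le\beta(f^*-f^0)$. Relation (3.2) is (2.4) at $y=x^k$, divided by $r_k$. ||

All terms in these sums are nonnegative. Hence, for $x\in X^*$ and $u\in U^*$,

$$f^*-f^k\le Mr_k,\qquad\sum_iu_i^kg_i(x)\le Mr_k,\qquad g_i(x^k)\ge\frac{g_i(x)}M,\qquad u_i^k\ge\frac{u_i}M.\tag{3.4}$$

Let $s_k$ be the infimum over $X^*$ of the right side of (3.1), and $p_k$ the supremum over $U^*$ of the left side of (3.2). Let $p^*$ be the largest number of positive components of a vector in $U^*$, and $q^*$ the largest number of positive constraint values at a point of $X^*$. Finally, put

$$\psi(t)=\frac{\beta t}{1+\beta t},\qquad\theta=\psi(M)=\frac{\beta m+\varepsilon\gamma}{1+\beta m+\varepsilon\gamma}<1 .$$

**Theorem 3.2:**

Assume (2.1) and (2.2). Then $\{(x^k,u^k)\}$ is bounded and its accumulation points lie in $X^*\times U^*$. For all $k\ge1$,

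$$\psi(p_k)\le\frac{f^*-f^k}{f^*-f^{k-1}}\le\psi(s_k)\le\theta.\tag{3.5}$$

Furthermore,

$$p^*\le\liminf_{k\to\infty}p_k\le\limsup_{k\to\infty}s_k\le m-q^*.\tag{3.6}$$

Thus every accumulation point of the ratio in (3.5) lies in $[\psi(p^*),\psi(m-q^*)]$, and the ratio converges to $\psi(p^*)$ if $p^*+q^*=m$.

**Proof:**

The ratio equals $\psi(t_k)$, the function $\psi$ is increasing, and $t_k\le s_k\le M$. This gives the upper bounds in (3.5), so $f^k\to f^*$ and $r_k\to0$. The sequence $\{(x^k,u^k)\}$ is bounded by (2.1) and (3.3). Passing to the limit in (2.3) shows that its accumulation points lie in $X^*\times U^*$. In particular $U^*$ is nonempty, and $p_k\le t_k$ gives the lower bound in (3.5).

Every subsequence has a further subsequence along which $(x^k,u^k)$ converges, say to $(\bar x,\bar u)$. By (3.4), $\bar u$ has at least $p^*$ positive components and $\bar x$ has at least $q^*$ positive constraint values. Along this further subsequence, $\sum_i\bar u_i/u_i^k$ and $\sum_ig_i(\bar x)/g_i(x^k)$ converge to these two counts. Using $\bar u$ and $\bar x$ in the definitions of $p_k$ and $s_k$ yields (3.6). ||

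## 4. RATES UNDER STRONG CONCAVITY

The additional assumptions are as follows.

**(4.1)** There are $x^*\in X^*$ and $u^*\in U^*$ such that, with $A=\{i\mid g_i(x^*)=0\}$,

- (a) for some $\lambda>0$, $\;L(x,u^*)\le f^*-\lambda\|x-x^*\|^2$ for all $x\in S^1$;
- (b) the vectors $\nabla g_i(x^*)$, $i\in A$, are linearly independent;
- (c) $u_i^*>0$ for all $i\in A$.

**(4.2)** The gradients of $f,g_1,\dots,g_m$ are Lipschitz on $S^1$ with constant $\mu>0$.

In place of (a), Mifflin assumes that $L(\cdot,u^*)$ is strongly concave on $S^1$, meaning that its value at the midpoint of any $x$ and $y$ exceeds the mean of its values at $x$ and $y$ by at least $\frac\lambda2\|x-y\|^2$. This implies (a) with the same $\lambda$: take $y=x^*$, and use $L(x^*,u^*)\ge f^*$ and (2.4) at the midpoint. It is also enough to have (a) for $\|x-x^*\|\le R$, where $0<R\le\gamma$. Concavity along rays from $x^*$ then gives (a) on $S^1$ with constant $\lambda R/\gamma$.

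By (a), $x^*$ is the only optimal solution. Hence $\nabla L(x^*,u^*)=0$, $L(x^*,u^*)=f^*$, and $u_i^*=0$ for $i\notin A$. Put

$$\Delta=\max_i\max_{x\in S^1}\|\nabla g_i(x)\|,\qquad\delta=\min_{i\notin A}g_i(x^*).$$

A minimum over the empty set is $+\infty$, and its reciprocal is $0$.

**Theorem 4.1:**

Assume (2.1), (2.2), (4.1.a), (4.1.c) and (4.2). There is a constant $C$ such that, for all $k\ge1$ and all $i$,

$$\|x^k-x^*\|\le Cr_k\qquad\text{and}\qquad|g_i(x^k)-g_i(x^*)|\le\Delta Cr_k.\tag{4.3}$$

If (4.1.b) also holds, there is a constant $C'$ such that, for all $k\ge1$,

$$\sum_{i=1}^m|u_i^k-u_i^*|\le C'r_k.\tag{4.4}$$

**Proof:**

Let $N$ be the span of the vectors $\nabla g_i(x^*)$, $i\in A$. Fix $k$ and put

$$h=x^k-x^*,\qquad v=\nabla L(x^*,u^k)-\nabla L(x^k,u^k).$$

Write $h=h'+h''$ with $h'\in N$ and $h''\perp N$.

*The vector $h$ is close to $N^\perp$.* For $i\in A$, concavity gives $\nabla g_i(x^*)\cdot h\ge g_i(x^k)>0$. Therefore, by the concavity of $f$ and (3.4),

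$$\sum_{i\in A}u_i^*\,|\nabla g_i(x^*)\cdot h'|=\sum_{i\in A}u_i^*\,\nabla g_i(x^*)\cdot h=-\nabla f(x^*)\cdot h\le f^*-f^k\le Mr_k .$$

By (4.1.c) the left side, as a function of $h'$, is a norm on $N$. If $\sigma>0$ is its minimum on the unit sphere of $N$, then

$$\|h'\|\le c_1r_k,\qquad c_1=M/\sigma.\tag{4.5}$$

*The vector $v$ is close to $N$.* Let $w=\sum_{i\in A}(u_i^k-u_i^*)\nabla g_i(x^*)\in N$. Since $\nabla L(x^*,u^*)=0$,

$$v-w=\sum_{i\notin A}u_i^k\nabla g_i(x^*)-\nabla L(x^k,u^k).$$

By (3.4), $\sum_{i\notin A}u_i^k\le Mr_k/\delta$. Together with (2.3) this gives

$$\|v-w\|\le c_2r_k,\qquad c_2=\eta+\Delta M/\delta.\tag{4.6}$$

*The vectors $h$ and $v$ form an acute angle.* By (4.2) and (3.3),

$$\|v\|\le K\|h\|,\qquad K=\mu\left[1+\frac{(1+\beta M)(f^*-f^0)}{\min_ig_i(x^0)}\right].\tag{4.7}$$

Put $\kappa=1/M$, or $\kappa=1$ if $A$ is empty. Then $\kappa\le1$, and $u^k\ge\kappa u^*$ by (3.4), so $L(\cdot,u^k)-\kappa L(\cdot,u^*)$ is concave. Its derivative in the direction $h$ is therefore no smaller at $x^*$ than at $x^k$. With the tangent inequality and (4.1.a), this gives

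$$v\cdot h\ge-\kappa\nabla L(x^k,u^*)\cdot h\ge\kappa\bigl[f^*-L(x^k,u^*)\bigr]\ge\kappa\lambda\|h\|^2.\tag{4.8}$$

Since $w\cdot h''=0$, relations (4.5) to (4.8) combine to give

$$\kappa\lambda\|h\|^2\le v\cdot h'+(v-w)\cdot h''\le(Kc_1+c_2)\,r_k\|h\| .$$

This is the first bound of (4.3), with $C=(Kc_1+c_2)/(\kappa\lambda)$. The second follows by the mean value theorem.

Finally, (4.6) and (4.7) give $\|w\|\le(KC+c_2)r_k$. Under (4.1.b), the minimum $\tau$ of $\|\sum_{i\in A}a_i\nabla g_i(x^*)\|$ subject to $\sum_{i\in A}|a_i|=1$ is positive. Adding the bound on the inactive multipliers gives (4.4) with $C'=(KC+c_2)/\tau+M/\delta$. ||

The rates now follow from Theorem 3.2.

**Corollary 4.2:**

Assume (2.1), (2.2), (4.1) and (4.2), and put

$$e_k=(f^*-f^0)\prod_{j=1}^{k-1}\psi(s_j)\le(f^*-f^0)\left(\frac{\beta m+\varepsilon\gamma}{1+\beta m+\varepsilon\gamma}\right)^{k-1}.$$

Then, for all $k\ge1$ and all $i$,

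$$\|x^k-x^*\|\le\beta Ce_k,\qquad|g_i(x^k)-g_i(x^*)|\le\Delta\beta Ce_k,\qquad\sum_{j=1}^m|u_j^k-u_j^*|\le\beta C'e_k .$$

The first two bounds do not require (4.1.b). If $p^*=0$, then $s_j\to0$ and

$$\beta C=\frac\varepsilon\lambda+\frac{\Delta(\beta m+\varepsilon\gamma)}{\lambda\delta}.\tag{4.9}$$

**Proof:**

By (3.5), $r_k\le\beta(f^*-f^{k-1})\le\beta e_k$, and Theorem 4.1 applies. If $p^*=0$, then $A$ is empty by (4.1.c), so $q^*=m$ and $s_j\to0$ by (3.6). In this case $c_1=0$ and $\kappa=1$, which gives (4.9). ||

Theorem 3.2 contains Theorems 3.8 and 3.10 of [8], and Corollary 4.2 contains Theorems 4.10 and 4.11, with the same rates and for every $k\ge1$. For $p^*=0$, the constant (4.9) improves on Mifflin's, whose second term carries an extra factor $m$. For $p^*>0$, his constants $a_1$ and $b_3$ depend on a number $\rho>0$ that is only shown to exist and may be decreased at will. Both tend to infinity as $\rho\to0$, so the bounds above imply his for all sufficiently small $\rho$.
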